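# The Exact Approximation Threshold for Smooth Integer Programs of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arora, Karger and Karpinski gave an approximation scheme for smooth integer programs of constant degree. We determine what smoothness alone is worth, with no bound on the degree. Fix any finite or infinite sequence $M=(M_1,M_2,\ldots)$ of nonnegative reals, and consider objectives $f:\{0,1\}^n\to\mathbb R$ whose $k$th differences are bounded by $M_k/n^k$. We show that the threshold for the additive error achievable with polynomially many evaluations of $f$ is the value $H(M)$ of an extremal problem in one real variable. For every $\epsilon>0$, a deterministic polynomial-time algorithm achieves error $H(M)+\epsilon$, while error $H(M)-\epsilon$ requires $2^{\Omega(n)}$ evaluations. The threshold is the same for objectives given by circuits, unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$. For infinite log-convex $M$, it vanishes exactly when Carleman's condition for quasi-analyticity holds. When $M_k=O(k\log(k+2))^k$ for all $k$, a randomized algorithm achieves error $\epsilon$ with $2^{O(1/\epsilon^2)}n$ evaluations and arithmetic operations.

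## 1 Introduction

Many $\mathcal{NP}$-hard optimization problems become easy to approximate on dense instances. Arora, Karger and Karpinski [AKK95] found a common explanation. Problems such as MAX-CUT and MAX-$k$-SAT ask for the maximum over $\{0,1\}^n$ of a *smooth* polynomial: one of constant degree $d$ whose degree-$k$ coefficients are $O(n^{d-k})$. Any such polynomial can be maximized to within $\epsilon n^d$ in polynomial time.

This theorem has two hypotheses of different kinds. Smoothness says that a few variables can interact only weakly, and it is what density provides. Constant degree is what the proof uses for its induction, which lowers the degree until a linear program remains.

Does the degree matter, or is smoothness enough? If it is not enough, how small an error can be guaranteed for a given amount of smoothness?

### 1.1 Our Results

We answer these questions for every sequence of smoothness bounds.

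Identify $f:\{0,1\}^n\to\mathbb R$ with its multilinear polynomial, which may have degree $n$. For $I=(i_1,\ldots,i_k)\in[n]^k$ write $\partial_If=\partial_{i_1}\cdots\partial_{i_k}f$, and for a vector $z$ write $z_I=z_{i_1}\cdots z_{i_k}$. If an index repeats, then $\partial_If=0$. Otherwise the value of $\partial_I f$ at a vertex $x$ is a $k$th difference, a signed sum of $2^k$ values of $f$. Up to sign, it is a degree-$k$ coefficient of $f$ after the variables with $x_i=1$ are complemented.

**Definition 1.1** *A* profile *is a sequence $M=(M_1,M_2,\ldots)$ of nonnegative reals of length $r$, where $1\le r\le\infty$. A function $f$ is* $M$-smooth *if*
$$|\partial_If(x)|\le M_k/n^k$$
*for all integers $1\le k\le r$, all $I\in[n]^k$ and all $x\in\{0,1\}^n$.*

By multilinearity the same bounds hold on $[0,1]^n$. A smooth polynomial in the sense of [AKK95], divided by $n^d$, is $M$-smooth with $M_k=O(1)$ for $k\le d$ and $M_k=0$ for $k>d$.

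**Definition 1.2** *An* $M$-ramp *is a function $g:(-\infty,\frac12]\to\mathbb R$ that vanishes on $(-\infty,0]$, and for which $g^{(k-1)}$ exists and is $M_k$-Lipschitz for all integers $1\le k\le r$. The* height *of $M$ is*
$$H(M)=\sup\{g(\tfrac12): g\text{ is an }M\text{-ramp}\}.$$

Taylor's theorem gives, for all integers $1\le k\le r$,
$$0\le H(M)\le \frac{M_k}{2^k\,k!}.\tag{1}$$

Let OPT be the maximum of $f$. Unless we say otherwise, $f$ is given by an oracle. An arithmetic operation, or an evaluation of $f$ at a $0,1$ vector stored in memory, counts as one step. The profile is fixed, and hidden constants may depend on it.

**Theorem 1.3** *Fix a profile $M$ and $\epsilon\in(0,\frac12)$. A deterministic polynomial-time algorithm finds, for every $M$-smooth $f$, a point $x\in\{0,1\}^n$ with*
$$f(x)\ge \mathrm{OPT}-H(M)-\epsilon .$$
*A randomized algorithm does so with probability at least $2/3$ in time $O_\epsilon(n)$. If $M$ has finite length and positive entries, this time is $2^{O(\epsilon^{-2}\log(1/\epsilon))}n$.*

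**Theorem 1.4** *Fix a profile $M$ and $0<\epsilon<H(M)$. Consider algorithms that, for every $M$-smooth $f$, find with probability at least $2/3$ a point $x$ with $f(x)\ge\mathrm{OPT}-H(M)+\epsilon$.*

*(a) In the oracle model, every such algorithm makes $2^{\Omega(n)}$ evaluations in the worst case.*

*(b) If $f$ is given by a Boolean circuit that outputs its values in binary, no such algorithm runs in polynomial time unless $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$.*

For constant degree, (1) gives $H(M)=0$, and we recover the theorem of [AKK95]. Two other cases can be made explicit.

**Theorem 1.5** *(a) If $r$ is finite and $M_k\ge M_r$ for all $k\le r$, then $H(M)=M_r/(2^r r!)$.*

*(b) If $r=\infty$ and $M_k=\mu_1\cdots\mu_k$ with $0<\mu_1\le\mu_2\le\cdots$, then $H(M)=0$ if and only if $\sum_k1/\mu_k=\infty$.*

For instance, suppose all we know about an objective is that its first differences are bounded by $n$ and its second differences by $1$. By (a), it can be maximized efficiently to within $(\frac18+\epsilon)n^2$, and the constant $\frac18$ is optimal.

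Part (b) is the Denjoy–Carleman theorem in our notation. With Theorems 1.3 and 1.4, it says that such a class has an additive approximation scheme exactly when it is quasi-analytic. There is a scheme for $\mu_k=k\ln(k+2)$, and there is none for $\mu_k=k\ln^{1.01}(k+2)$.

In the first of these cases we also match the dependence on $\epsilon$ known for dense MAX-CUT [MS08].

**Theorem 1.6** *Fix $C\ge1$ and let $M_k=(Ck\ln(k+2))^k$ for all $k\ge1$. Given $\epsilon\in(0,\frac12)$ and an $M$-smooth $f$, a randomized algorithm finds in time $2^{O(1/\epsilon^2)}n$ a point $x$ that satisfies $f(x)\ge\mathrm{OPT}-\epsilon$ with probability at least $2/3$.*

**Example 1** Let $A_1,\ldots,A_n$ be positive semidefinite matrices of any dimension and of norm at most $C$, and let $a,b$ be unit vectors. Consider
$$a^{\mathsf T}\Big(\mathrm{Id}+\frac1n\sum_i x_iA_i\Big)^{-1}b .$$
This is a posterior covariance in Bayesian linear regression, where $x$ selects the experiments. On $[0,1]^n$ the inverse has norm at most $1$. A $k$th mixed partial derivative is a sum of $k!$ products, each containing $k$ factors $A_i/n$. Differences are averages of these derivatives, so the objective is smooth with $M_k=C^kk!$. Theorem 1.6 applies, also after adding any normalized smooth polynomial.

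Discarding the terms of high degree would not work here. Take scalars $A_i=C>1$ and $a=b=1$. As $n\to\infty$, the terms of degree at most $d$ add up at $(1,\ldots,1)$ to $\sum_{j\le d}(-C)^j$.

The lower bound is the easier half of our result. Hide a ramp in the direction of a random vertex. All queries lie at relative distance about $\frac12$ from that vertex, where the ramp has not yet begun to rise.

The algorithm shows that this is the only obstruction. A natural attempt is to extrapolate $f$ from the center of the cube and maximize the resulting surrogate. But that analysis pays the extrapolation error twice, once at the optimum $x^*$ and once at the output. Instead we move the base point. We look for a fractional point $y$, within relative distance $\frac12$ of $x^*$, at which the first few derivatives of $f$ *in the direction of $x^*$* nearly vanish. On the segment from $y$ to $x^*$, the function $f-f(y)$ is then nearly a ramp, so it gains at most about $H(M)$.

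To find $y$ without knowing $x^*$, we observe that a large directional derivative gives away information about $x^*$. If the $k$th one is large, then the gradient of a random $(k-1)$st partial derivative is likely to be correlated with $x^*-y$. Guessing one sign moves $y$ closer to $x^*$, and this can happen only a constant number of times.

### Related Work

The closest result is the constant-degree theorem of [AKK95]. For dense constraint satisfaction of fixed arity, it was sharpened through property testing [GGR98], weak regularity [FK99], subsampling [AFKK03] and greedy algorithms [MS08]. Fotakis, Lampis and Paschos [FLP16] treat sparser smooth polynomials in subexponential time. Bernasconi et al. [BCCF26] give quasi-polynomial schemes for fixed-degree polynomials over more general domains. The subsampling theorem of [BCC+26] allows large arity, with a sample size polynomial in the arity. The bounds in all these results depend on the degree. We know of no earlier work that finds the optimal error under smoothness bounds alone.

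In the continuous setting, Novak and Woźniakowski [NW09] show that uniform approximation is intractable when all partial derivatives are bounded by $1$, a different scaling from ours. Koehler and Wu [KW25] use a quantitative Denjoy–Carleman theorem for polynomial approximation and smoothed analysis. Extrapolating from a few Taylor coefficients is also the basis of Barvinok's method for partition functions [Bar16].

Several of our tools are borrowed. The potential argument in Lemma 2.3 is the one behind weak regularity [FK99, TTV09]. Hiding a random direction is standard in oracle lower bounds (see [Von13]), and encoding a witness with a list-decodable code appears in [KS99]. Lemma 4.1 is a constructive form of Bang's argument [Ban53], and the ramp in Section 4.2 is classical [Hör83, §1.3]. Section 5 combines exhaustive sampling [AKK95], Frank–Wolfe steps [FW56] that gradually replace the optimum in the spirit of [MS08], and the recursive gradient estimator of [NLST17, FLLZ18].

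## 2 Approximating Smooth IPs of Any Degree

We prove Theorem 1.3 from three lemmas. Write $H=H(M)$. The first lemma says that a function which is nearly a ramp cannot rise much more than a ramp does.

**Lemma 2.1 (Ramp Lemma)** *For every $\epsilon\in(0,\frac12)$ there are an integer $0\le d<r$ and a number $0<\gamma\le\epsilon$ with the following property. If a univariate polynomial $G$ satisfies*
$$\max_{[0,1]}|G^{(k)}|\le 2^{-k}M_k+\gamma\quad(1\le k\le d+1),\qquad |G^{(k)}(0)|\le\gamma\quad(1\le k\le d),$$
*then $G(1)-G(0)\le H+\epsilon$. If $M$ has finite length and positive entries, one can take $d=r-1$ and $\gamma=\Omega(\epsilon)$.*

**Proof:** Suppose not. For each large $\ell$, take a counterexample $G_\ell$ for $d=\min(\ell,r-1)$ and $\gamma=1/\ell$, normalized by $G_\ell(0)=0$. Fix an integer $0\le k<r$. Then $G_\ell^{(k)}(0)\to0$, and for $\ell\ge k$ the function $G_\ell^{(k)}$ is $(2^{-k-1}M_{k+1}+1/\ell)$-Lipschitz.

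By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges uniformly to some $G$, together with each derivative of order $k<r$. We have $G^{(k)}(0)=0$, and $G^{(k)}$ is $2^{-k-1}M_{k+1}$-Lipschitz. So $g(t)=G(2t)$, extended by zero to $t<0$, is an $M$-ramp. But $g(\frac12)\ge H+\epsilon$, a contradiction.

For the last claim, let $\tilde G$ be $G$ minus its Taylor polynomial of degree $r-1$ at $0$. For $1\le k\le r$,
$$|\tilde G^{(k)}|\le 2^{-k}M_k+4\gamma\le(1+c\gamma)2^{-k}M_k,\qquad\text{where } c=\max_k 2^{k+2}/M_k .$$
Hence $\tilde G(2t)/(1+c\gamma)$ extends to a ramp, and $G(1)-G(0)\le(1+c\gamma)H+2\gamma$. ■

The constants $d$ and $\gamma$ are built into the algorithm. Put
$$K=\max(1,M_1,\ldots,M_{d+1}),\qquad B=\lceil 8(d+1)^2K^2/\gamma^2\rceil,$$
and let $q$ be the least even integer with $q\ge 8K/\gamma$. If $n<B$ we use brute force. Otherwise we fix a partition of $[n]$ into $B$ blocks of size at most $2n/B$.

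A *grid point* is a vector $y\in[0,1]^n$ whose entries are multiples of $1/q^2$. Its *block rounding* is the following random vertex $X$. Each block independently picks a uniform threshold from $\{1/q^2,2/q^2,\ldots,1\}$, and $X_i=1$ if and only if $y_i$ is at least the threshold of the block containing $i$. Thus $\mathbb EX=y$. There are only $q^{2B}$ choices of thresholds, so for $I\in[n]^k$ we can compute
$$D_y(I)=n^k\,\mathbb E\,\partial_If(X)$$
exactly with $2^kq^{2B}$ evaluations.

We use the normalized inner product $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and its norm $\|\cdot\|$. Fix an optimum $x^*$. For a grid point $y$, write $v=x^*-y$ and
$$A_k(y)=\frac1{n^k}\sum_{I\in[n]^k}D_y(I)\,v_I .$$
Call $y$ *settled* if $|A_k(y)|\le\gamma/2$ for $1\le k\le d$.

**Lemma 2.2 (Block Rounding)** *If $y$ is settled and $\|x^*-y\|\le\frac12$, then $\mathbb Ef(X)\ge f(x^*)-H-\epsilon$.*

**Proof:** Let $V=x^*-X$ and $G(t)=\mathbb Ef(X+tV)$. Then $G(0)=\mathbb Ef(X)$ and $G(1)=f(x^*)$, so it suffices to check the hypotheses of Lemma 2.1. We have
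$$G^{(k)}(t)=\frac1{n^k}\sum_{I\in[n]^k}\mathbb E\big[n^k\partial_If(X+tV)\,V_I\big].\tag{2}$$

Let $\rho=\frac1n\sum_i|V_i|$, which lies in $[0,1]$. Since $x_i^*\in\{0,1\}$, we have $\mathbb E|V_i|=|v_i|$, and so $\mathbb E\rho\le\|v\|\le\frac12$. The blocks contribute independently to $\rho$, and a block of size $\beta n$ contributes variance at most $\beta^2/4$. Hence $\operatorname{Var}\rho\le1/B$. For $1\le k\le d+1$, equation (2) gives
$$|G^{(k)}(t)|\le M_k\,\mathbb E\rho^k\le M_k\big((\mathbb E\rho)^k+k\,\mathbb E|\rho-\mathbb E\rho|\big)\le 2^{-k}M_k+\frac{kK}{\sqrt B}\le2^{-k}M_k+\gamma .$$

Now let $t=0$ and $1\le k\le d$. Suppose the indices of $I$ lie in $k$ different blocks. Obtain $X'$ from $X$ by redrawing the thresholds of those blocks. Then $X',V_{i_1},\ldots,V_{i_k}$ are mutually independent and $X'$ is distributed as $X$, so
$$\mathbb E\big[n^k\partial_If(X')V_I\big]=D_y(I)v_I .$$
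The vertices $X$ and $X'$ differ in at most $2kn/B$ places. Changing one place changes $n^k\partial_If$ by at most $M_{k+1}/n$. So the expectation in (2) is within $2kK/B$ of $D_y(I)v_I$.

The remaining tuples form a fraction at most $k^2/B$ of $[n]^k$, and for them the discrepancy is at most $2K$. Therefore
$$|G^{(k)}(0)-A_k(y)|\le 4k^2K/B\le\gamma/2 .$$
As $y$ is settled, $|G^{(k)}(0)|\le\gamma$. ■

A *move* from a grid point $y$ is specified by an order $k\in\{1,\ldots,d\}$, a tuple $J\in[n]^{k-1}$ and a sign $\sigma=\pm1$. Let
$$u_J=\big(D_y(J,i)/K\big)_{i\in[n]}\in[-1,1]^n,$$
and let $\tilde u_J$ be $u_J$ with each entry rounded toward zero to a multiple of $1/q$. The move replaces $y$ by $y+\sigma\tilde u_J/q$ and then clips each entry to $[0,1]$. The result is again a grid point. A *random move* picks $k$, then $J$, then $\sigma$, each uniformly.

**Lemma 2.3 (Progress)** *If $y$ is not settled, then with probability at least $1/(dq)$ a random move decreases $\|x^*-y\|^2$ by at least $1/q^2$.*

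**Proof:** Take $k$ with $|A_k(y)|>\gamma/2$. By definition, $A_k(y)/K$ is the average over $J\in[n]^{k-1}$ of $v_J\langle u_J,v\rangle$. Since $|v_J|\le1$, the average of $|\langle u_J,v\rangle|$ exceeds $\gamma/(2K)\ge4/q$. Each term is at most $1$, so at least a $2/q$ fraction of the tuples $J$ have $|\langle u_J,v\rangle|\ge2/q$.

For such a $J$, one of the two signs gives $\sigma\langle\tilde u_J,v\rangle\ge1/q$, and then
$$\|v-\sigma\tilde u_J/q\|^2\le\|v\|^2-2/q^2+1/q^2 .$$
Clipping does not increase the distance to $x^*$. We pick this $k$, such a $J$ and the right sign with probability at least $\frac1d\cdot\frac2q\cdot\frac12$. ■

> 1. Start at $y=(\frac12,\ldots,\frac12)$.
> 2. Make $q^2/4$ random moves (none if $d=0$).
> 3. For every point visited, evaluate $f$ on all outcomes of its block rounding.
> 4. Output the best vertex found.
>
> Figure 1: The Walk Algorithm

**Proof of Theorem 1.3, randomized part:** At the start, $\|x^*-y\|^2=\frac14$. If $d=0$, the starting point is settled and Lemma 2.2 applies at once.

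Otherwise, with probability at least $(dq)^{-q^2/4}$, every move made before reaching a settled point achieves the decrease in Lemma 2.3. In that event the walk does reach a settled point, since $q^2/4$ such decreases would force $y=x^*$, which is settled. The first settled point has $\|x^*-y\|\le\frac12$. By Lemma 2.2, some outcome of its block rounding has value at least $\mathrm{OPT}-H-\epsilon$.

Repeating the algorithm $2(dq)^{q^2/4}$ times raises the success probability above $2/3$. Each visited point costs $2^{O(d)}q^{2B}\cdot O(n)$ steps, so the total time is $O_\epsilon(n)$. If $M$ has finite length and positive entries, then $d=O(1)$, $q=O(1/\epsilon)$ and $B=O(1/\epsilon^2)$, which gives the stated bound. ■

### 2.1 Derandomization

Only the choice of moves is random, since the averages $D_y(I)$ are computed exactly. At most $2dn^{d-1}$ moves are available at each point, and the walk has constant length. We can therefore try all walks in polynomial time. This completes the proof of Theorem 1.3.

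When $r=2$ there are at most two moves at each point, so the deterministic algorithm also takes time $O_\epsilon(n)$.

## 3 Matching Lower Bounds

We now prove Theorem 1.4. Let $\delta=\epsilon/(1+M_1+2H)$, and choose a ramp $g$ with $g(\frac12)>H-\delta$. Write $\operatorname{dist}$ for Hamming distance divided by $n$. For $a\in\{0,1\}^n$ define
$$f_a(x)=g\big(\tfrac12-\delta-\operatorname{dist}(x,a)\big).$$

**Lemma 3.1** *The function $f_a$ is $M$-smooth, it vanishes when $\operatorname{dist}(x,a)\ge\frac12-\delta$, and $f_a(a)>H-(1+M_1)\delta$.*

**Proof:** Flipping a variable changes the argument of $g$ by $\pm1/n$. So for $k$ distinct indices, $\partial_If_a(x)$ is, up to sign, a $k$th difference of $g$ with step $1/n$. Such a difference equals $n^{-(k-1)}$ times an average of quantities $g^{(k-1)}(t+1/n)-g^{(k-1)}(t)$. It is therefore at most $M_k/n^k$ in absolute value. The other claims hold because $g$ vanishes on $(-\infty,0]$ and is $M_1$-Lipschitz. ■

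**Proof of Theorem 1.4(a):** Suppose the algorithm makes at most $Q$ evaluations. Fix its random bits and run it on the zero function. This determines at most $Q+1$ points, counting the output.

Choose $a$ uniformly. By Hoeffding's inequality, $f_a$ vanishes at all these points except with probability $(Q+1)e^{-2\delta^2n}$. When it does, the run on $f_a$ is identical and the output has value $0$, although $\mathrm{OPT}>H-\epsilon$. Averaging over the random bits gives $(Q+1)e^{-2\delta^2n}\ge2/3$. ■

Part (b) uses two known results.

* For every fixed $\delta>0$ there is a polynomial-time map $\mathrm{Enc}:\{0,1\}^m\to\{0,1\}^n$, with $n=\mathrm{poly}(m)$, such that for any $x$ one can list in polynomial time all $w$ with $\operatorname{dist}(x,\mathrm{Enc}(w))\le\frac12-\delta$ [GS00].
* There is a randomized polynomial-time map on Boolean formulas that preserves unsatisfiability, and that turns a satisfiable formula into a uniquely satisfiable one with inverse-polynomial probability [VV86].

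**Proof of Theorem 1.4(b):** The function $f_a$ is described by a table of $n+1$ values, one for each distance, and the table does not depend on $a$. We first give its entries short binary expansions. Let $\eta$ be the largest power of two not exceeding $\delta Hn^{-n}$. Multiply each entry by $1-\delta$, and round it toward zero to a multiple of $\eta$. Call the resulting function $\tilde f_a$.

For $k\le\min(n,r)$, rounding changes a $k$th difference by at most $2^k\eta$, which is at most $\delta M_k/n^k$ by (1). So $\tilde f_a$ is $M$-smooth. It vanishes wherever $f_a$ does, and
$$\tilde f_a(a)>H-(1+M_1+2H)\delta=H-\epsilon .$$
The table has $O(n^2\log n)$ bits, and we take it as advice.

Given a formula $\varphi$ on $m$ variables, build the following circuit. On input $x$, it list-decodes $x$. If some listed $w$ satisfies $\varphi$, it outputs the table entry for $\operatorname{dist}(x,\mathrm{Enc}(w))$. Otherwise it outputs $0$.

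If $\varphi$ has a unique satisfying assignment $w$, this circuit computes $\tilde f_{\mathrm{Enc}(w)}$. An algorithm with error at most $H-\epsilon$ then returns a point of positive value, and list-decoding that point reveals $w$. Combined with the reduction of [VV86], this decides SAT in randomized polynomial time with polynomial advice. Hence $\mathcal{NP}\subseteq\mathcal P/\mathrm{poly}$. ■

## 4 Applications

We first evaluate the height in the two cases of Theorem 1.5, and then treat two variants of the optimization problem.

### 4.1 Finitely Many Derivatives

Let $g(t)=M_r\max(t,0)^r/r!$. For $1\le k\le r$, the Lipschitz constant of $g^{(k-1)}$ on $(-\infty,\frac12]$ is $M_r/(2^{r-k}(r-k)!)$, which is at most $M_r\le M_k$. So $g$ is a ramp, and it attains the bound (1) for $k=r$. This proves Theorem 1.5(a).

### 4.2 Carleman's Condition

The next lemma recovers a function's value from a few Taylor coefficients, even when its Taylor series diverges. We use it again in Section 5.

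**Lemma 4.1 (Extrapolation)** *Let $0<\nu_1\le\nu_2\le\cdots$ and $N_m=\nu_1\cdots\nu_m$, with $N_0=1$. Suppose that $1\le L\le d+1$ and $\sum_{m=L}^{d+1}1/\nu_m\ge4$. There are weights $w_0,\ldots,w_d$, computable in $\mathrm{poly}(d)$ steps, such that*
$$\Big|h(1)-\sum_{j=0}^dw_j\frac{h^{(j)}(0)}{j!}\Big|\le2^{-L}A$$
*whenever $h\in C^{d+1}[0,1]$ satisfies $|h^{(m)}|\le AN_m$ for $L\le m\le d+1$.*

**Proof:** Split $[0,1]$, from left to right, into intervals $S_{d+1},S_d,\ldots,S_L$, where $S_m$ has length $\tau_m$ proportional to $1/\nu_m$. Then $\tau_m\le1/(4\nu_m)$.

Let $h_{d+1}$ be the degree-$d$ Taylor polynomial of $h$ at $0$. For $m=d,\ldots,L$, let $h_m$ be the degree-$(m-1)$ Taylor polynomial of $h_{m+1}$ at the left endpoint of $S_m$. The number $h_L(1)$ is a linear function of the coefficients of $h_{d+1}$, and this defines the weights.

We claim that on $S_m$,
$$|(h-h_m)^{(j)}|\le2^{j-m}AN_j\qquad(0\le j\le m).$$
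Use downward induction on $m$ and, for each $m$, on $j$. The case $j=m$ is the hypothesis on $h$. For $j<m$, the absolute value at the left endpoint of $S_m$ is at most $2^{j-m-1}AN_j$. Indeed it is zero if $m=d+1$, and otherwise the claim for $m+1$ applies. Across $S_m$ the value changes by at most
$$\tau_m\,2^{j+1-m}AN_{j+1}\le2^{j-m-1}AN_j,$$
since $\nu_{j+1}\le\nu_m$. This proves the claim. The lemma is the case $m=L$, $j=0$. ■

**Proof of Theorem 1.5(b):** Suppose $\sum1/\mu_k=\infty$, and let $g$ be a ramp. For any $L$ and large enough $d$, Lemma 4.1 applies to $h(t)=g(t/2)$ with $\nu=\mu$ and $A=1$. All derivatives of $h$ vanish at $0$, so $|g(\frac12)|\le2^{-L}$. Hence $H=0$.

Suppose instead that $\sum1/\mu_k<\infty$. Choose $c>0$ so small that the numbers $a_k=\min(c,2/\mu_k)$ sum to at most $\frac12$. Let $\Phi$ be the distribution function of $\sum a_kU_k$, where the $U_k$ are independent and uniform on $[0,1]$. Then $\Phi$ vanishes on $(-\infty,0]$ and $\Phi(\frac12)=1$.

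Differentiating a convolution with the uniform density on $[0,a_j]$ gives a difference quotient with step $a_j$. Therefore
$$|\Phi^{(k)}|\le\prod_{j\le k}\frac2{a_j}\le c'M_k,\qquad\text{where } c'=\prod_{j\ge1}\max\Big(1,\frac2{c\mu_j}\Big).$$
The constant $c'$ is finite because $\mu_j\to\infty$. So $\Phi/c'$ is a ramp, and $H\ge1/c'>0$. ■

### 4.3 Cardinality Constraints

Problems such as BISECTION and DENSE-$k$-SUBGRAPH prescribe the number of variables set to $1$.

**Theorem 4.2** *Fix $M$ and $\epsilon>0$. Given an integer $0\le s\le n$, an $M$-smooth function can be maximized subject to $\sum x_i=s$, with additive error $H(M)+\epsilon$, in deterministic polynomial time. For $s=n/2$ and $\epsilon<H(M)$, error $H(M)-\epsilon$ requires $2^{\Omega(n)}$ evaluations.*

**Proof:** Lemmas 2.2 and 2.3 hold for any vertex $x^*$, so let $x^*$ be the constrained optimum. Add two moves, in which the all-ones vector $\mathbf 1$ takes the place of $\tilde u_J$. If $|\langle\mathbf 1,v\rangle|\ge1/q$, one of them decreases $\|v\|^2$ by at least $1/q^2$. So some walk of length at most $q^2/4$ reaches a settled point with $\|v\|\le\frac12$ and $|\langle\mathbf 1,v\rangle|<1/q$.

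The block rounding of this point has $\operatorname{Var}\langle\mathbf 1,X\rangle\le1/B$. Hence
$$\mathbb E\,|\langle\mathbf 1,X\rangle-s/n|\le1/q+1/\sqrt B .$$
Before evaluating a candidate, flip as few variables as are needed to meet the constraint. The expected loss is at most $M_1(1/q+1/\sqrt B)\le\gamma\le\epsilon$. The total error is at most $H+2\epsilon$, and we rescale $\epsilon$.

For the lower bound, repeat the proof of Theorem 1.4(a) with $a$ conditioned on having $n/2$ ones. This multiplies probabilities by at most $n+1$. ■

### 4.4 Estimating the Optimum

If only the value of OPT is wanted, the threshold is halved.

**Theorem 4.3** *Fix $M$ and $\epsilon>0$. The maximum of an $M$-smooth function can be estimated to within $H(M)/2+\epsilon$ in deterministic polynomial time. For $\epsilon<H(M)/2$, estimating it to within $H(M)/2-\epsilon$ with probability $2/3$ requires $2^{\Omega(n)}$ evaluations.*

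**Proof:** Output $f(x)+H/2$, where $x$ comes from Theorem 1.3. Conversely, an estimate with error at most $H/2-\epsilon$ distinguishes the zero function from every $f_a$. By the argument of Section 3, an algorithm making $Q$ evaluations distinguishes the zero function from a random $f_a$ with advantage at most $Qe^{-2\delta^2n}$. ■

## 5 A Faster Scheme

We now prove Theorem 1.6. We replace $f$ by a polynomial of degree $\mathrm{polylog}(1/\epsilon)$ that is almost as smooth as $f$. We then show that the cost of sampling this polynomial is governed by its smoothness.

Put $\mu_j=e^2Cj\ln(j+2)$ and $P_k=\mu_1\cdots\mu_k$, with $P_0=1$. Note that $\mu_j\ge j$ and that $\mu_j/j^2$ is decreasing. The latter fact gives $P_k\ge(k!/k^k)^2\mu_k^k\ge M_k$, and also
$$\frac{P_{m+k}}{P_mP_k}=\prod_{i=1}^k\frac{\mu_{m+i}}{\mu_i}\le\binom{m+k}k^2\le4^{m+k}.\tag{3}$$
Let $b_k=2\cdot4^kP_k$. These numbers do not depend on $\epsilon$.

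**Lemma 5.1** *For every integer $L\ge2$ there is a multilinear polynomial $p$ of degree at most $d=L^{O(1)}$ such that, on $[0,1]^n$,*
$$|f-p|\le2^{-L}\qquad\text{and}\qquad n^k|\partial_Ip|\le b_k\quad\text{for all }k\ge1,\ I\in[n]^k .$$
*Any coefficient of $p$ can be computed in $2^{O(d)}$ steps.*

**Proof:** Take the weights of Lemma 4.1 for $\nu_m=8\mu_m$. Since
$$\sum_{m=L}^{d+1}\frac1{m\ln(m+2)}\ge\ln\ln(d+4)-\ln\ln(L+2),$$
we can choose $d=L^{O(1)}$. Let $f_j$ be the homogeneous part of $f$ of degree $j$, and set $p=\sum_{j\le d}w_jf_j$. Each coefficient of $p$ is a weight times a difference of $f$ at $0$ of order at most $d$.

Fix $z\in[0,1]^n$, $k\ge0$ and $I\in[n]^k$, and let $h(t)=n^kt^k(\partial_If)(tz)$. The coefficient of $t^j$ in $h$ is $n^k\partial_If_j(z)$. For $m\ge1$ and $t\in[0,1]$, Leibniz's rule gives
$$|h^{(m)}(t)|\le\sum_{i\le\min(m,k)}\binom mi k^iP_{m+k-i}\le2^mP_{m+k}\le 4^kP_k\cdot8^mP_m .$$
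The middle step holds because $m+k-i\ge k$ and $\mu_j\ge k$ for $j>k$. The last step is (3).

Lemma 4.1 now gives $n^k|\partial_I(f-p)(z)|\le2^{-L}4^kP_k$. For $k=0$ this is the first claim. For $k\ge1$ it implies the second. ■

Next we estimate a multilinear polynomial $F$ of degree at most $d$ from a few coordinates of its argument. Let $R=(R_1,\ldots,R_m)$ consist of $m\ge d$ independent uniform indices. For a symmetric function $\kappa$ on $[n]^k$, let $U_k(\kappa)$ be the average of $\kappa(R_{s_1},\ldots,R_{s_k})$ over all $s_1<\cdots<s_k$. Define
$$F^R(z)=\sum_{k=0}^dU_k(\kappa_k),\qquad\text{where }\kappa_k(I)=\frac{n^k}{k!}\,\partial_IF(0)\,z_I .$$
This depends only on the sampled coordinates of $z$, and $\mathbb EF^R(z)=F(z)$ by Taylor's formula. Although the estimator is built from the coefficients of $F$, its variance is controlled by the derivatives at $z$.

**Lemma 5.2 (Sampling)** *For $I\in[n]^j$ let $\psi_z(I)=n^jz_I\,\partial_IF(z)$. Then*
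$$\operatorname{Var}F^R(z)\le\sum_{j=1}^d m^{-j}\max_{I\in[n]^j}\psi_z(I)^2 .$$
*The same bound holds for $F^R(z)-F^R(z')$, with $\psi_z-\psi_{z'}$ in place of $\psi_z$.*

**Proof:** We use Hoeffding's decomposition of U-statistics [Lee90, §1.6]. Let $\kappa^{[j]}$ be $\kappa$ averaged over all but its first $j$ arguments. Let $\pi_j$ be the orthogonal projection onto the functions on $[n]^j$ that have mean zero in each argument. The decomposition states that
$$U_k(\kappa)=\sum_{j=0}^k\binom kjU_j\big(\pi_j\kappa^{[j]}\big).$$
Terms with different $j$ are uncorrelated. For $j\ge1$ and symmetric $\phi$, we have $\operatorname{Var}U_j(\pi_j\phi)=\binom mj^{-1}\mathbb E(\pi_j\phi)^2\le\binom mj^{-1}\max\phi^2$.

For $I\in[n]^j$, Taylor's formula for $\partial_IF$ gives
$$\sum_{k\ge j}\binom kj\kappa_k^{[j]}(I)=\frac{n^jz_I}{j!}\sum_{k\ge j}\frac1{(k-j)!}\sum_{J\in[n]^{k-j}}\partial_J\partial_IF(0)\,z_J=\frac{\psi_z(I)}{j!}.$$
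Hence $F^R(z)=\sum_jU_j(\pi_j\psi_z)/j!$. Both claims follow, since $j!^2\binom mj\ge j^j(m/j)^j=m^j$. ■

We apply this to $F_i=n\,\partial_ip$. Let $\lambda=4\mu_{d+2}$, so that $b_{j+1}\le b_{j+2}\le b_3\lambda^{j-1}$ for $1\le j\le d$. Suppose $z,z'\in[0,1]^n$ differ by at most $1/T$ in every coordinate. For $I\in[n]^j$, Lemma 5.1 gives
$$|\psi_z(I)|\le b_3\lambda^{j-1},\qquad|\psi_z(I)-\psi_{z'}(I)|\le\frac{jb_{j+1}+b_{j+2}}T\le\frac{(j+1)b_3\lambda^{j-1}}T .$$
Since $\sum_{j\ge1}(j+1)^22^{1-j}=22$, any sample size $m\ge2\lambda^2$ yields
$$\operatorname{Var}F_i^R(z)\le\frac{2b_3^2}m,\qquad\operatorname{Var}\big(F_i^R(z)-F_i^R(z')\big)\le\frac{22\,b_3^2}{mT^2}.\tag{4}$$

**Proof of Theorem 1.6:** Take $L=\lceil\log_2(12/\epsilon)\rceil$ and $T=\lceil\max(2\lambda^2,\,36b_3/\epsilon)\rceil$. Both $d$ and $\lambda$ are polylogarithmic in $1/\epsilon$, so $T=O(1/\epsilon)$.

Draw independent samples $R^0,\ldots,R^{T-1}$, the first of size $T^2$ and the others of size $T$. Consider the following process, which starts at an optimum $z^0=x^*$. For $t=0,\ldots,T-1$:

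1. For each $i$, estimate $F_i(z^t)$ by
$$\Gamma^0_i=F_i^{R^0}(z^0),\qquad\Gamma^t_i=\Gamma_i^{t-1}+F_i^{R^t}(z^t)-F_i^{R^t}(z^{t-1})\quad(t\ge1).$$
2. Set $y_i^t=1$ if $\Gamma_i^t>0$, and $y_i^t=0$ otherwise.
3. Set $z^{t+1}=z^t+(y^t-x^*)/T$.

Each $z^t$ is a convex combination of $x^*,y^0,\ldots,y^{t-1}$, and $z^T$ is the average of $y^0,\ldots,y^{T-1}$. To compute all the $y^t$, and hence $z^T$, we need $x^*$ only on the at most $2T^2$ sampled indices.

The algorithm tries every assignment to those indices. For each, it computes $z^T$ and rounds the coordinates independently, setting $x_i=1$ with probability $z^T_i$. It returns the best vertex obtained. The time is $2^{2T^2}T^{O(d)}n=2^{O(1/\epsilon^2)}n$.

It remains to analyze the assignment that agrees with $x^*$. The points $z^0,\ldots,z^t$ are determined by $R^0,\ldots,R^{t-1}$. So the errors $\Gamma_i^t-F_i(z^t)$ form a martingale in $t$ with mean zero, and (4) gives
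$$\mathbb E\big(\Gamma_i^t-F_i(z^t)\big)^2\le\frac{2b_3^2}{T^2}+T\cdot\frac{22\,b_3^2}{T^3}\le\Big(\frac{5b_3}T\Big)^2 .$$
By step 2, $\Gamma_i^t(y_i^t-x_i^*)\ge0$ for every $i$. Taylor's theorem therefore gives
$$p(z^{t+1})-p(z^t)\ge\frac1{Tn}\sum_iF_i(z^t)(y_i^t-x_i^*)-\frac{b_2}{2T^2}\ge-\frac1{Tn}\sum_i\big|\Gamma_i^t-F_i(z^t)\big|-\frac{b_2}{2T^2}.$$
Summing over $t$ yields $\mathbb E\,p(z^T)\ge p(x^*)-6b_3/T$.

Independent rounding preserves the expected value of the multilinear function $f$. So the rounded vertex $x$ satisfies
$$\mathbb E\big[\mathrm{OPT}-f(x)\big]\le 6b_3/T+2\cdot2^{-L}\le\epsilon/3 .$$
Since $\mathrm{OPT}-f(x)\ge0$, Markov's inequality completes the proof. ■

## 6 Conclusion

In the approximation scheme for smooth integer programs, constant degree is one way of ensuring that a function which is flat at a point stays flat. Any profile with this property admits a scheme. For every other profile, the unavoidable error is exactly the amount by which a function that starts flat can rise over half the diameter of the cube.

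Some questions remain. Theorem 4.2 is tight for bisections, but what is the threshold under the constraint $\sum x_i=\alpha n$ when $\alpha\ne\frac12$? For errors below $H(M)$, what is the exact exponential rate of the number of evaluations needed? Finally, our hard instances are circuits built from codes. It would be interesting to find a familiar combinatorial problem whose approximability is governed by a positive height.
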